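# Fréchet Mean Networks of Any Depth: Uniform Analyticity in Regular Balls of Analytic Manifolds, Local Universality Beyond the Hemisphere

Claude

*Autonomous unpublished manuscript*

**Abstract**—ManifoldNet processes manifold-valued images by stacking weighted Fréchet means (wFM), with curvature expected to do the work of an activation function. We show that whether it can depends on a radius. Let the data lie in a closed ball of a complete real-analytic Riemannian manifold, of radius below Afsari's bound for uniqueness of the mean. Every ball in $\mathrm{SPD}(n)$ qualifies. We construct a bounded complex neighborhood of the ball that every wFM preserves. All wFM networks therefore extend holomorphically with the same bounds, whatever their depth, width and number $N$ of pixels. Each is uniformly within $\varepsilon$ of a polynomial of degree $O(\log(1/\varepsilon))$. For fixed accuracy and a fixed bound on the last layer, ManifoldNets of unlimited size generalize from $\mathrm{polylog}(N)$ samples and are agnostically learnable in time polynomial in $N$. The radius is sharp. On a sphere of dimension at least two, allow constant inputs in a cap larger than a hemisphere. Then networks of means over arbitrarily small windows approximate every continuous map between small neighborhoods of the pole, with no activation function and no rescaling. On every simply connected symmetric space with some positive curvature, such networks simulate all Boolean circuits with constant overhead once the radius is exceeded.

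**Index Terms**—Weighted Fréchet mean, expressive power, holomorphic extension, generalization, conjugate points

## 1 Introduction

Diffusion tensor fields and fields of probability densities are images whose pixels lie on a Riemannian manifold $\mathcal M$. Chakraborty, Bouza, Manton and Vemuri [1] designed ManifoldNet for such data by replacing the weighted sums of a convolutional network with weighted Fréchet means. They conjectured that stacked means do not reduce to one mean when the curvature is non-constant, and on this basis used no activation function on $\mathrm{SPD}(n)$. They left open how much nonlinearity curvature provides, and what happens when the data leave a convex ball.

Behind both questions is a more basic one: can depth accumulate the weak nonlinearity of a single mean into the expressive power of an ordinary deep network? Non-collapsibility does not decide this. Bouza et al. [2] observed that convex weights restrict the range of a layer. The universality theorems of [3] use Euclidean activations in charts. Neither describes what arbitrarily many means can do.

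The closest earlier work is in stochastic geometry, where an iterated mean is a discrete martingale. Convex functions on regular balls give stability and first-order estimates [5], [6], [7], [8]. Arnaudon [9] constructed analytic families of continuous martingales through a *constant* terminal value, under a convexity hypothesis on the complexification. Kramkov and Pulido [10] obtained analytic expansions for quadratic backward stochastic equations with *small* data. For positive matrices, operator monotone functions extend to a half-space of matrices [11], so the holomorphic extension on $\mathrm{SPD}(n)$ is essentially contained in that theory. Our extension theorem uses no order structure and no smallness beyond Afsari's condition [4]. In learning theory, polynomial approximation has been used to learn and to limit networks of bounded depth [12], [13]. In our bounds the depth does not appear.

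Our contributions are the following.

1. On a regular ball (Definition 2) of a complete analytic manifold, all wFM networks preserve one bounded complex domain (Theorem 1).
2. On such a ball they are exponentially close to low-degree polynomials with small coefficients (Theorem 2). A linear readout of their coordinates needs exponentially large weights to reproduce a ReLU or a parity (Corollary 1).
3. On such a ball, ManifoldNets with a bounded last layer satisfy generalization and learning bounds independent of depth and width (Theorem 3).
4. With constant inputs beyond the hemisphere, wFM networks on $\mathbf S^n$, $n\ge2$, are universal near the pole (Theorem 4). The radius in 1)–3) is sharp on all simply connected symmetric spaces (Corollary 2).

## 2 An Invariant Complex Domain for wFM Networks

### 2.1 Networks on a Regular Ball

Let $\mathcal M$ be a complete real-analytic Riemannian manifold of dimension $n$. For weights $w_i>0$ with sum one, $\mathsf{wFM}(\{x_i\},\{w_i\})$ is the minimizer of $\sum_i w_i d^2(x_i,\cdot)$.

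**Definition 1 (wFM network).** *A network is a finite directed acyclic graph whose sources carry the inputs $x_1,\dots,x_N$. Every other node, called a neuron, carries a wFM of its parents with fixed weights. The parents form its window. One node is the output. An input frozen at a constant value is a bias.*

This covers any stack of ManifoldConv layers, the recursive estimator of the wFM, and the mean in the last layer of [1]. It excludes the tangent ReLU and G-expansion layers.

**Definition 2 (Regular ball).** *Let $\Delta\ge0$ be an upper bound for the sectional curvature, and put*
$$r_*=\tfrac12\min\{\operatorname{inj}\mathcal M,\ \pi/\sqrt\Delta\}.$$
*A closed ball $B$ with center $o$ and radius $0<\rho<r_*$ is called regular.*

A regular ball is strongly convex [14]. Any wFM of its points is unique and lies in it [4, Th. 2.1]. On a Hadamard manifold, $r_*=\infty$.

Normal coordinates at $o$ identify $B$ with $\{x\in\mathbf R^n:|x|\le\rho\}$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_x$ for the Riemannian norm. In Sections 2 and 3, *the positive constants $C,c$ depend only on $\mathcal M$ and $B$*, and may change from line to line.

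**Theorem 1.** *Let $B$ be a regular ball in a complete real-analytic Riemannian manifold. There is a bounded open set $\Omega\subset\mathbf C^n$ containing $B$ such that, for every $N$, every network $F:B^N\to B$ extends to a holomorphic map $\Omega^N\to\Omega$. In particular, for $x\in B^N$, $v\in(\mathbf R^n)^N$ and $k\ge1$,*
$$|D^kF(x)[v,\dots,v]|\le k!\,C^{k}\max_i|v_i|^k. \tag{1}$$

*What Has to Be Shown?* A single mean is analytic by the implicit function theorem. However, the domain of holomorphy could shrink with each composition. We prevent this by finding a domain that is convex for the complexified geodesics.

For the proof, increase $\Delta$ slightly if it is zero, and rescale the metric so that $\Delta=1$. Fix $\rho<\rho_1<\rho_2<r_*$, and let $B_1,B_2$ be the corresponding balls. Put $h(x)=\cos|x|$. Hessian comparison gives
$$\operatorname{Hess}h\le-h\,g,\qquad |dh|\le1\qquad\text{on }B_2. \tag{2}$$

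We first need the following standard nondegeneracy estimate, with a constant independent of the window.

**Lemma 1.** *Let $m$ be a wFM of points $x_i\in B_1$. The Hessian of $\frac12\sum_i w_id^2(x_i,\cdot)$ at $m$ is at least $(\cos\rho_1)\,g$.*

**Proof.** Put $\theta_i=d(m,x_i)<\pi$. Along the geodesic from $m$ to $x_i$, parametrized by $[0,1]$, we have $h''+\theta_i^2h\le0$. Variation of constants gives
$$h(x_i)\le h(m)\cos\theta_i+\frac{\sin\theta_i}{\theta_i}\,dh(\operatorname{Log}_mx_i).$$
Multiply by $w_i\theta_i/\sin\theta_i$, sum, and use $\sum_iw_i\operatorname{Log}_mx_i=0$. This yields $h(m)\sum_iw_i\theta_i\cot\theta_i\ge\cos\rho_1$. Since $0<h(m)\le 1$ and $\operatorname{Hess}\frac12d^2(x_i,\cdot)\ge\theta_i\cot\theta_i\,g$ at $m$, the claim follows. □

### 2.2 Two Convex Functions on the Complexified Ball

The metric and its Christoffel symbols $\Gamma$ extend holomorphically to a neighborhood of $B_2$. The maps
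$$L(m,x)=\operatorname{Log}_mx,\qquad \gamma(t;m,x)=\operatorname{Exp}_m(tL(m,x))$$
extend to neighborhoods of $B_2^2$ and $[0,1]\times B_2^2$, respectively. By the identity theorem, $t\mapsto\gamma(t;m,x)$ still joins $m$ to $x$, has initial velocity $L(m,x)$, and solves
$$\ddot z=-\Gamma(z)(\dot z,\dot z). \tag{3}$$

Write $z=x+iy$. Put $c_0=\frac12\cos\rho_2$ and $\tilde h=h-c_0$, so that $c_0\le\tilde h\le1$ on $B_2$. Define
$$\varphi(z)=-h(x)+A|y|_x^2,\qquad \psi(z)=\left(\frac{|y|_x}{\tilde h(x)}\right)^{p}.$$
Dividing by a cosine and taking a high power is a device of Jäger and Kaul [5] and Kendall [6]. We apply it to the imaginary part.

**Lemma 2.** *There are $A>0$, $p>2$ and $\tau>0$ such that $\varphi$ and $\psi$ are convex along every solution of (3), with $t$ real, that stays in $\{|x|<\rho_2,\ |y|_x\le\tau\}$.*

**Proof.** Regard $y(t)$ as a vector field along the real curve $x(t)$. Put
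$$u=|y|_x,\qquad a=|\dot x|_x,\qquad b=|\nabla_ty|_x,\qquad Q=b^2+u^2a^2.$$
Since $\nabla_ty=\dot y+\Gamma(x)(\dot x,y)$, we have $|\dot y|^2\le CQ$. Since $\Gamma$ is real on $\mathbf R^n$,
$$\operatorname{Re}\Gamma(z)=\Gamma(x)+O(u^2),\qquad \operatorname{Im}\Gamma(z)=\partial_y\Gamma(x)+O(u^3),$$
where $\partial_y$ is the derivative in the direction $y$. With $\Gamma$ now evaluated at $x$, the real and imaginary parts of (3) read
$$\ddot x=-\Gamma(\dot x,\dot x)+O(Q),\qquad \ddot y=-2\Gamma(\dot x,\dot y)-(\partial_y\Gamma)(\dot x,\dot x)+O(uQ).$$
Substitute these into
$$\nabla_t^2y=\ddot y+2\Gamma(\dot x,\dot y)+(\partial_{\dot x}\Gamma)(\dot x,y)+\Gamma(\ddot x,y)+\Gamma(\dot x,\Gamma(\dot x,y)).$$
The coordinate formula for the curvature tensor gives
$$\nabla_t\dot x=O(Q),\qquad \nabla_t^2y=-R(y,\dot x)\dot x+O(uQ).$$
Thus $x$ is almost a geodesic and $y$ is almost a Jacobi field. By (2) and the curvature bound, there is a constant $C_0>0$ with
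$$h''\le-ha^2+C_0Q,\qquad (u^2)''\ge2b^2-2u^2a^2-C_0u^2Q. \tag{4}$$

Take $A=C_0$. Then
$$\varphi''\ge2c_0a^2+C_0b^2-C\tau^2(a^2+b^2),$$
which is nonnegative for small $\tau$.

For $\psi$, first suppose $u>0$. Put $f=\log(u/\tilde h)$, so that $\psi''=p\psi\,(f''+pf'^2)$. Let
$$\beta=b/u,\qquad\sigma=u'/u,\qquad l=h'/\tilde h.$$
Then $|\sigma|\le\beta$, $|l|\le a/c_0$, $f'=\sigma-l$ and $Q=u^2(\beta^2+a^2)$. From (4) and $h/\tilde h\ge1+c_0$ we obtain
$$f''\ge\beta^2-2\sigma^2+l^2+c_0a^2-Cu^2(\beta^2+a^2).$$
Set $\kappa=c_0^3/6$ and $p=4/\kappa$. We have $\beta^2-2\sigma^2\ge\kappa\beta^2-(1+\kappa)\sigma^2$. Young's inequality applied to $\sigma=l+f'$ gives
$$(1+\kappa)\sigma^2\le(1+3\kappa)l^2+pf'^2.$$
Since $3\kappa l^2\le c_0a^2/2$, it follows that
$$f''+pf'^2\ge\kappa\beta^2+\tfrac12c_0a^2-C\tau^2(\beta^2+a^2),$$
which is nonnegative for small $\tau$. Finally, $\psi$ is $C^2$ because $p>2$, and $\psi''=0$ wherever $u=0$. □

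### 2.3 The Complex wFM

**Proof of Theorem 1.** For a small $\delta>0$, put
$$\Omega=\{z:\ |x|<\rho_2,\ \ \varphi(z)<-\cos\rho_1,\ \ \psi(z)<\delta^p\}.$$
This set is open and contains $B$. Its points satisfy $|x|<\rho_1$ and $|y|_x<\delta$. It suffices to extend every wFM to a holomorphic map $\Omega^k\to\Omega$, with $\delta$ independent of $k$ and of the weights. The extensions can then be composed along the graph.

*Existence.* Let $z_i=x_i+iy_i\in\Omega$, and let $m_0\in B_1$ be the wFM of the real parts. Put
$$G(m)=\sum_iw_iL(m,z_i),\qquad H=-\sum_iw_i\,\partial_mL(m_0,x_i).$$
At a zero of a vector field, its coordinate and covariant derivatives agree. So $H$ is the Hessian operator in Lemma 1, and $\|H^{-1}\|\le C$. Moreover,
$$|G(m_0)|\le C\delta,\qquad \|DG(m)+H\|\le C(|m-m_0|+\delta).$$
These bounds do not depend on the window, because $G$ is a convex combination.

Fix a small $r>0$, and then take $\delta$ much smaller. The map $m\mapsto m+H^{-1}G(m)$ is a $\frac12$-contraction of the complex ball $|m-m_0|\le r$ into itself. Hence $G$ has a unique zero $m$ in that ball. This zero is nondegenerate and satisfies $|m-m_0|\le C\delta<r$.

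The point $m_0$ depends continuously on the $z_i$. By uniqueness, $m$ therefore agrees locally with the function supplied by the holomorphic implicit function theorem. For real inputs, $m=m_0$.

*Invariance.* The curve $\gamma(\cdot;m,z_i)$ is within $C\delta$ of the real geodesic $\gamma(\cdot;m_0,x_i)$, which lies in $B_1$. For small $\delta$, Lemma 2 applies to it. Thus, for $\chi\in\{\varphi,\psi\}$,
$$\chi(z_i)\ge\chi(m)+d\chi_m\big(L(m,z_i)\big),$$
where $d\chi$ is the real differential. Averaging and using $G(m)=0$ gives Jensen's inequality $\chi(m)\le\sum_iw_i\chi(z_i)$, as in [15]. Hence $m\in\Omega$.

Since $\Omega$ contains a fixed complex neighborhood of $B$, Cauchy's estimate for $\zeta\mapsto F(x+\zeta v)$ gives (1). □

*Take-Home Message.* In a regular ball, one set of derivative bounds holds for networks of every size.

## 3 Collapse of Deep Networks to Polynomials

### 3.1 Degree and Coefficients

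For a polynomial $P$, let $\|P\|_q$ be the $\ell^q$ norm of its coefficients. For a vector of polynomials, use the list of all their coefficients. Any biases are counted among the $N$ inputs.

**Theorem 2.** *Let $B$ be as in Theorem 1. Let $f$ be a normal coordinate of a network on $B^N$, or the squared distance $d^2(F,G)$ between two such networks. For every integer $D\ge1$ there is a real polynomial $P$ of degree at most $D$, in the $nN$ input coordinates, such that*
$$\sup_{B^N}|f-P|\le Ce^{-cD},\qquad \|P\|_1\le(CD\log2N)^D.$$

The coefficient bound uses a second invariant set, this time in a space of Taylor polynomials.

**Lemma 3.** *The Taylor polynomial of $f$ at the origin, of degree $D$, has $\ell^1$ norm at most $(CD\log2N)^D$.*

**Proof.** Work in the algebra of real polynomials modulo terms of degree above $D$. There $\|\cdot\|_1$ is submultiplicative. Put $T=(D+1)\log(nN+1)$ and $q=1+1/T\in(1,2]$. An $n$-vector of polynomials has at most $e^T$ coefficients, so Hölder's inequality gives
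$$\|Z\|_q\le\|Z\|_1\le3\|Z\|_q.$$
The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex for $\|\cdot\|_q$ [17]. Hence, with $\bar Z=\sum_iw_iZ_i$ and $V=\sum_iw_i\|Z_i-\bar Z\|_1^2$,
$$\|\bar Z\|_q^2\le\sum_iw_i\|Z_i\|_q^2-\frac{V}{9T}. \tag{5}$$

Let $r=c/T$ with $c$ small. To a node computing $F$, attach the Taylor polynomial of $x\mapsto F(rx/n)$. It has no constant term. We claim that its $\ell^q$ norm is at most $r$. This holds at the inputs, and we proceed by induction along the graph.

Near the origin, $L(m,m+v)=v+E(m,v)$, where $E$ is a convergent power series whose terms all have degree at least two in $v$. So $\|E(Y,Y')\|_1\le C_1\|Y'\|_1^2$ whenever $\|Y\|_1$ and $\|Y'\|_1$ are below a fixed threshold.

Suppose the parents of a neuron carry $Z_i$ with $\|Z_i\|_q\le r$. The polynomial $Y$ of the neuron satisfies
$$Y=\bar Z+\sum_iw_iE(Y,Z_i-Y). \tag{6}$$
The right side maps the ball $\|Y\|_1\le6r$ into itself, since $3r+81C_1r^2\le6r$. Iterating it from zero fixes one more degree at each step, and reaches the true $Y$ after $D$ steps. Hence $\|Y\|_1\le6r$, and $\xi:=\|Y-\bar Z\|_1\le9r$.

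Equation (6) gives $\xi\le2C_1(V+\xi^2)$. For small $c$ this implies $\xi\le4C_1V$. By (5),
$$\|Y\|_q^2\le\|\bar Z\|_q^2+(2r+\xi)\xi\le r^2-\frac V{9T}+44C_1rV\le r^2$$
when $c\le 1/(396C_1)$. This proves the claim.

Undoing the scaling multiplies each coefficient by at most $(n/r)^D$, which proves the lemma for coordinates. For $d^2(F,G)$, substitute the two scaled polynomials into the convergent power series of $d^2$ at $(0,0)$. The result has bounded $\ell^1$ norm, and we undo the scaling as before. □

**Proof of Theorem 2.** The function $d^2(m,x)=g(m)(L(m,x),L(m,x))$ extends holomorphically and boundedly to $\Omega^2$. So in both cases $f$ is holomorphic on $\Omega^N$, with $|f|\le C$.

We use a change of variable familiar from Barvinok's interpolation method [16]. For $0<\alpha<1$, put
$$\lambda(\zeta)=\frac{\log(1-\alpha\zeta)}{\log(1-\alpha)},\qquad R_0=\frac{1+\alpha}{2\alpha}>1.$$
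This function has nonnegative Taylor coefficients, with $\lambda(0)=0$ and $\lambda(1)=1$. On $|\zeta|\le R_0$, its values lie within $3/|\log(1-\alpha)|$ of $[0,1]$. Fix $\alpha$ so close to one that $\lambda(\zeta)B\subset\Omega$ on this disc.

For $x\in B^N$, expand $f(\lambda(\zeta)x)=\sum_kP_k(x)\zeta^k$. Cauchy's estimate gives $|P_k(x)|\le CR_0^{-k}$. Setting $\zeta=1$, we see that $P=\sum_{k\le D}P_k$ has the required error.

Let $f_j$ be the homogeneous Taylor term of $f$ of degree $j$. Then $P=\sum_{j\le D}\theta_jf_j$, where $\theta_j$ is the sum of the coefficients of $\lambda^j$ through order $D$. Since $0\le\theta_j\le1$, Lemma 3 bounds $\|P\|_1$. □

*Can a Large Readout Compensate?* Consider $f=a_0+\sum_{j\ge1}a_jf^{(j)}$, with each $f^{(j)}$ as in Theorem 2. Call $\Lambda=\sum_{j\ge1}|a_j|$ the gain.

**Corollary 1.** *In a regular ball, the following hold at every depth and width.*

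*(a) If $f$ is within $\varepsilon$ of the ReLU of one input coordinate on $B^N$, and $\varepsilon$ is sufficiently small, then $\Lambda\ge e^{c/\varepsilon}$.*

*(b) Encode bits by two points of $B$. If $f$ computes the $\pm1$-valued parity of $k\ge2$ bits with margin one, then $\Lambda\ge e^{ck}/C$.*

**Proof.** The function $f$ is within $C\Lambda e^{-cD}$ of a polynomial of degree $D$.

(a) By Bernstein's theorem [18], such a polynomial has error at least $c_1/D$ against $\max(t,0)$ on $[-\rho,\rho]$, for some $c_1>0$. Taking $D=\lfloor c_1/(2\varepsilon)\rfloor$ gives $C\Lambda e^{-cD}\ge\varepsilon$.

(b) Take $D=k-1$. The polynomial has degree below $k$ in the bits, so it is orthogonal to their parity. Hence $C\Lambda e^{-c(k-1)}\ge1$. □

### 3.2 The Invariant Last Layer

The last layer of ManifoldNet uses unsquared distances from the channels to their mean. That mean is itself a network. So each logit belongs, for some $\Lambda$, to the class $\mathcal H_\Lambda$ of functions
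$$a_0+\sum_{j\ge1}a_j\,d(F_j,G_j),\qquad\sum_{j\ge0}|a_j|\le\Lambda.$$
Here $F_j,G_j$ are arbitrary networks on $B^N$, and the number of terms is unrestricted.

Let $\ell(t,y)\ge0$ be a loss that is convex and 1-Lipschitz in $t$, with $\ell(0,y)\le1$. Examples are drawn independently from an arbitrary distribution on images in $B^N$ and labels. The risk of a predictor is its expected loss.

**Theorem 3.** *Let $B$ be as in Theorem 1. Let $\Lambda\ge1$, $0<\varepsilon\le\frac13$ and $0<\beta<1$, and put $s=\Lambda/\varepsilon$.*

*(a) Given $m\ge(C\log s\,\log2N)^{C\log s}\log(2/\beta)$ examples, with probability at least $1-\beta$ the empirical and true risks of every member of $\mathcal H_\Lambda$ differ by at most $\varepsilon$.*

*(b) Given $m\ge(C\log s\,\log2N)^{Cs\log s}\log(2/\beta)$ examples, a convex program finds, with probability at least $1-\beta$, a polynomial whose risk exceeds the infimum over $\mathcal H_\Lambda$ by at most $\varepsilon$. It takes a number of arithmetic operations and loss-subgradient evaluations polynomial in $m$ and $(nN+1)^{s\log s}$.*

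**Proof.** Let $\mathfrak R$ denote Rademacher complexity on $m$ points. We use the standard estimates in [19, Ch. 26]. There are at most $(nN+1)^D$ monomials of degree at most $D$, each bounded by $C^D$ on $B^N$. So the polynomials of that degree with $\|P\|_1\le K$ satisfy
$$\mathfrak R\le KC^D\sqrt{D\log(2N)/m}. \tag{7}$$

(a) By Theorem 2 and (7), the coordinates of all networks form a class with
$$\mathfrak R\le\mathfrak r:=Ce^{-cD}+(CD\log2N)^{D+1}/\sqrt m.$$
Maurer's inequality [20] says that composing a vector-valued class with an $L_0$-Lipschitz function gives complexity at most $\sqrt2L_0$ times the sum of the coordinate complexities. The distance is Lipschitz on $B^2$, so the class $\{d(F,G)\}$ has complexity at most $C\mathfrak r$.

This class contains zero. Adding constants and taking the absolute convex hull therefore gives $\mathfrak R(\mathcal H_\Lambda)\le C\Lambda\mathfrak r$. The losses are bounded by $C\Lambda$. Hence, with probability $1-\beta$, the two risks differ by at most $C\Lambda\big(\mathfrak r+\sqrt{\log(2/\beta)/m}\big)$. Choose $D=\lceil C\log s\rceil$.

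(b) Put $J=\lceil Cs\rceil$, and fix two networks $F,G$. After adding a constant, Theorem 2 gives a polynomial $P$ of degree $D=O(\log s)$ with
$$d^2(F,G)\le P\le d^2(F,G)+J^{-2}.$$
Jackson's theorem for $|t|$ [18] gives a polynomial $S$ of degree at most $J$ that is within $C/J$ of the square root on $[0,4\rho^2+1]$. Being bounded on this interval, it satisfies $\|S\|_1\le C^J$. Thus $S(P)$ is within $C/J$ of $d(F,G)$.

It follows that each member of $\mathcal H_\Lambda$ is within $\varepsilon/4$ of a polynomial of degree at most $DJ$ and norm at most $K=\Lambda(CD\log2N)^{DJ}$. Minimize the empirical risk over this $\ell^1$ ball, to accuracy $\varepsilon/4$, by the subgradient method. By (7), the stated sample size makes empirical and true risks agree within $\varepsilon/4$ throughout the ball. The errors add up to $\varepsilon$. The dimension of the program and the number of steps satisfy the stated bound. □

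*Take-Home Message.* In a regular ball, and at fixed accuracy and last-layer norm, one fixed layer of monomials can replace the whole stack of means.

## 4 Beyond the Regular Radius

Means over small windows remain well defined when the network as a whole occupies a large set. Call a network *$\eta$-local in $U$* if, on the inputs considered, all its nodes lie in $U$ and every window has diameter at most $\eta$. For small $\eta$, each of its means is unique and analytic.

### 4.1 Constant Curvature: $\mathcal M=\mathbf S^n$

**Theorem 4.** *Let $n\ge2$ and $\eta>0$. Let $U\subset\mathbf S^n$ be an open cap with center $o$ and radius greater than $\pi/2$. There is a closed ball $W$ of positive radius about $o$ with the following property. For every $N$, every continuous map $W^N\to W$ is a uniform limit of networks with biases that are $\eta$-local in $U$ and use only two-point means.*

We may assume that $\eta<\pi/4$ and that $U$ has radius below $\pi$. We use normal coordinates at $o$.

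Call a network with biases and one free input a *gadget* if it uses two-point means, fixes $o$, and at input $o$ has all its nodes in $U$ and all its windows of diameter less than $\eta$. A gadget is analytic and $\eta$-local in $U$ for inputs near $o$.

**Lemma 4.** *Every real $n\times n$ matrix is the differential at $o$ of a gadget.*

**Proof.** Let $\mathcal L$ be the set of these differentials. It contains $0$ and $I$. It is closed under products, by composition, and under convex combinations, by two-point means. Rotating the biases shows that it is closed under conjugation by $\mathrm O(n)$. Averaging the conjugates by signed permutations gives
$$X\in\mathcal L\ \Longrightarrow\ (\operatorname{tr}X/n)\,I\in\mathcal L. \tag{8}$$
The closure $\overline{\mathcal L}$ has the same properties.

*Amplification.* Take a unit-speed great circle $\gamma$ with $\gamma(0)=o$. Choose $\ell>\pi/2$ with $\gamma([-\ell,\ell])\subset U$. This arc is longer than the distance between conjugate points. Choose $K$ so that $\theta=\ell/K<\eta/2$, and put $p_j=\gamma(j\theta)$ for $|j|\le K$.

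The initial layer has the free input at position $0$ and the biases $p_j$ elsewhere. Each later layer keeps the two endpoints and replaces every other entry by the midpoint of its two neighbors. The output is entry $0$ after $t$ layers. At input $o$, every layer equals $(p_j)$, so this is a gadget.

The midpoint of $x,x'\in\mathbf S^n\subset\mathbf R^{n+1}$ is $(x+x')/|x+x'|$. Perturbations along $\gamma$ are therefore averaged, while perturbations normal to its plane evolve by
$$v_j\longmapsto\frac{v_{j-1}+v_{j+1}}{2\cos\theta},\qquad v_{\pm K}=0.$$
This symmetric operator has the eigenvector $\cos(\pi j/(2K))$, which is nonzero at $j=0$. Its eigenvalue is
$$\frac{\cos(\pi/(2K))}{\cos(\ell/K)}>1.$$
So the gadget has differential $\operatorname{diag}(a_t,b_t,\dots,b_t)$, where $0\le a_t\le1$. By the spectral theorem, $b_t\to\infty$ along even $t$.

*Negation.* By (8), $\mathcal L$ contains arbitrarily large multiples of $I$, so it is a convex cone. Dividing by $b_t$ and conjugating shows that $\overline{\mathcal L}$ contains the orthogonal projection onto every hyperplane. Taking products gives the projection onto every line.

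The projections onto three coplanar unit vectors at mutual angles $2\pi/3$ have a product of trace $-1/8$. By (8), $-I\in\overline{\mathcal L}$. Thus $\overline{\mathcal L}$ is an algebra containing all symmetric matrices, and so it contains all matrices. A dense convex subset of a finite-dimensional space is the whole space. □

**Proof of Theorem 4.** Choose a gadget $A$ with $DA(0)=2I$. We linearize it by Koenigs' argument. On a small complex ball, $|A^{-j}v|\le(2/3)^j|v|$. Consecutive terms of the sequence $2^jA^{-j}$ therefore differ by $O((8/9)^j)$. The inverse $\Phi$ of its limit is real-analytic near zero, and
$$\Phi(0)=0,\qquad D\Phi(0)=I,\qquad A(\Phi(v))=\Phi(2v).$$
Choose $r_1>0$ so that the last identity holds for $|v|\le r_1$ and $\Phi$ is a diffeomorphism on $\{|v|\le2r_1\}$. Require also that the image of this ball lie within $\eta/4$ of $o$, and that $A$ be $\eta$-local in $U$ on that image. Choose a closed ball $W$ about $o$ inside $\Phi(\{|v|\le r_1\})$.

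Let $\mathcal N$ be the set of networks on $W^N$ allowed in the theorem. With distances in the uniform norm, define
$$\mathcal V=\{f\in C(W^N,\mathbf R^n):\ \operatorname{dist}(sf,\mathcal N)=o(s)\text{ as }s\downarrow0\}.$$
This set is uniformly closed and contains the constants. Midpoints show that it is closed under averages. By Lemma 4, it is closed under all linear maps of $\mathbf R^n$. Hence $\mathcal V=\mathcal S^n$ for a closed linear space $\mathcal S$ of real functions. We record two further properties.

(i) *If $G\in\overline{\mathcal N}$ and $\|G\|_\infty<\eta$, then $G\in\mathcal V$.* Indeed, the mean of $o$ and a point $x$, with weights $1-s$ and $s$, is exactly $sx$. Apply this to approximants of $G$. In particular, $\mathcal S$ contains the input coordinates.

(ii) *If $f\in\mathcal V$ and $\|f\|_\infty\le r_1$, then $\Phi\circ f\in\overline{\mathcal N}$.* Choose $F_j\in\mathcal N$ with $F_j=2^{-j}f+o(2^{-j})$. Write $F_j=\Phi(2^{-j}f_j)$, so that $f_j\to f$ uniformly. For large $j$ and $0\le i\le j$, we have $A^i\circ F_j=\Phi(2^{i-j}f_j)$. All these values lie where $A$ is local. So $A^j\circ F_j$ belongs to $\mathcal N$ and converges to $\Phi\circ f$.

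Let $\Theta(v,v')$ be the midpoint of $\Phi(v)$ and $\Phi(v')$. By (i) and (ii), $\Theta(f,f')\in\mathcal V$ whenever $f,f'\in\mathcal V$ have norm at most $r_1$.

The map $\Theta$ is not affine. Otherwise $\Phi(v)=\Theta(v,v)$ would be the identity, and the spherical midpoint would be $(v+v')/2$. But the midpoint of $te_1$ and $te_2$ is at distance $\arctan(\tan t/\sqrt2)$ from $o$, which differs from $t/\sqrt2$ for small $t>0$.

So some component of $\Theta$, restricted to an affine line through a point with $|v|,|v'|<r_1$, is a smooth function $\sigma$ with $\sigma''(0)\ne0$. For $\phi\in\mathcal S$ and small $t$, we have $\sigma(t\phi)\in\mathcal S$. As in [21], take a difference quotient:
$$\frac{\sigma(t\phi)+\sigma(-t\phi)-2\sigma(0)}{t^2}\longrightarrow\sigma''(0)\,\phi^2\qquad\text{uniformly}.$$
Thus $\mathcal S$ is closed under squaring, and is an algebra. By the Stone–Weierstrass theorem, $\mathcal S=C(W^N)$. Given a continuous $G:W^N\to W$, apply (ii) to $f=\Phi^{-1}\circ G$. □

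### 4.2 Symmetric Spaces

**Corollary 2.** *Let $\mathcal M$ be a simply connected Riemannian symmetric space. Let $\Delta$ be the larger of zero and its maximal sectional curvature.*

*(a) Theorems 1–3 hold on every ball of radius less than $\pi/(2\sqrt\Delta)$, and on every ball if $\Delta=0$.*

*(b) Suppose $\Delta>0$. Let $U$ be an open ball of radius greater than $\pi/(2\sqrt\Delta)$, and let $\eta>0$. There are distinct points $q_0,q_1\in U$, a finite set of biases and a constant $C$ with the following property. Every NAND circuit of size $S$ and depth $L$ is computed by a network that is $\eta$-local in $U$, uses these biases, and has at most $CS$ neurons and depth at most $CL$. Bits are encoded by $q_0,q_1$, and the output is within $d(q_0,q_1)/4$ of the point encoding the answer.*

**Proof.** (a) In a simply connected symmetric space, cut points are first conjugate points [22]. Rauch comparison gives $\operatorname{inj}\mathcal M\ge\pi/\sqrt\Delta$, so $r_*=\pi/(2\sqrt\Delta)$.

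(b) The curvature $\Delta$ is attained in a compact irreducible factor. By Helgason's theorem [23], that factor contains a totally geodesic sphere of curvature $\Delta$ and dimension at least two. By homogeneity, we may place this sphere through the center of $U$. Then $U$ contains a cap larger than a hemisphere. Short geodesics of the sphere minimize in $\mathcal M$, so after decreasing $\eta$ it suffices to work in the cap.

Take $W$ from Theorem 4. Choose distinct interior points $q_0,q_1$, and closed balls $W_0,W_1\subset W$ about them of positive radius at most $d(q_0,q_1)/4$. By Tietze's theorem, there is a continuous map $W^2\to W$ that sends each $W_a\times W_b$ to $q_{\mathrm{NAND}(a,b)}$. A sufficiently close network approximation sends $W_a\times W_b$ into $W_{\mathrm{NAND}(a,b)}$. Use a copy of this one network for each gate. □

In case (b), the distance from the output to $q_0$ separates the two answers by a fixed gap. A last layer of fixed norm therefore realizes every Boolean function of $N$ bits with margin one. Distribution-free learning then needs a number of examples of order at least $2^N$, so Theorem 3 fails. The unbounded differentials in Lemma 4 show that (1) fails as well.

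*Take-Home Message.* Averaging along an arc that extends past a conjugate point amplifies small signals. On the sphere, this is enough to turn curvature into an activation function.

## 5 Discussion and Conclusion

The design in [1] distinguishes constant from non-constant curvature. For approximation and learning on simply connected symmetric spaces, the decisive quantity is instead the radius occupied by the inputs and biases. On any bounded subset of $\mathrm{SPD}(n)$, unlimited depth leaves a wFM network uniformly analytic and exponentially close to low-degree polynomials. This holds whether or not its layers collapse exactly, a question we have not treated. On the sphere, stacked means with fixed weights compute arbitrary circuits once their biases may pass the equator.

Several restrictions remain. The constants in Theorems 1–3 depend on the manifold and the ball, and we do not claim that the dependence on $\varepsilon$ in Theorem 3 is optimal. Theorem 4 is local and uses biases and unshared weights. We have not settled the critical radius $\rho=r_*$, or located the threshold on manifolds other than simply connected symmetric spaces.
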